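# Universal Correlation Devices for Constrained Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the correlation device of a constrained correlated equilibrium can be chosen before the utilities are known. We fix finite action sets and a non-empty feasible set of distributions over action profiles. A finite device is called *universal* if every game has an equilibrium with that device, the players being allowed to randomize. First, for strictly convex constraints and for almost every feasible system of linear constraints, we prove an alternative: either every game has an equilibrium without correlation, or one distribution is an equilibrium distribution of all games at once. Second, for a single linear inequality with arbitrary coefficients, a universal device exists at all but finitely many feasible thresholds. Third, exceptional thresholds do occur: a no-collision constraint on $4\times3$ actions has no universal device.

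## I. Introduction

Boufous, El-Azouzi, Touati, Altman and Bouhtou [6] combined Aumann's correlation devices [1] with coupled constraints. In their main model, the distribution of play must lie in a feasible set $\mathcal C$, and deviations that leave $\mathcal C$ are disregarded. Existence results for this model let the device depend on the game. However, a device such as a traffic light is installed once. Its designer knows the safety constraints but not the utilities of its future users.

Can the device be chosen from the constraints alone? Without constraints, Nash's theorem [16] shows that a device sending no signal will do. With a single linear constraint this can fail, even when some pure profiles are strictly feasible (Section IV). Correlation is then needed for existence, and one would expect it to have to be tuned to the utilities. To our knowledge, the question has not been studied.

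We obtain three results.

1. Suppose that the constraint is strictly convex, or is a feasible system of linear equalities and inequalities whose coefficients avoid a null set. If even one game needs correlation in order to have an equilibrium, then a single distribution is an equilibrium distribution of *every* game (Corollary 1 and Theorem 2). In the generic linear case, such a distribution exists as soon as the feasible strategy profiles of some device form an empty or non-contractible set.
2. For one linear inequality, such as a floor on a fixed welfare function, the coefficients may be arbitrary. All but finitely many feasible thresholds admit a device that serves every game (Theorem 3).
3. There is a feasible linear inequality for which no finite device serves every game (Theorem 4). Hence compactness and convexity of $\mathcal C$ are not enough.

The main tool is a local-to-global principle (Theorem 1). If deviations can push every boundary point of $\mathcal C$ inwards, then the players can bring any distribution, however distant, into $\mathcal C$ by independent deviations that depend continuously on it.

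Section II discusses earlier work and Section III sets up the model. Section IV introduces universal devices, and Section V contains the main results. Section VI works out two examples, and Section VII lists open questions.

## II. Related Work

The model is that of [6], where Theorem 2 states that each game has a constrained correlated equilibrium when $\mathcal C$ is non-empty, compact and convex. We do not use that theorem. Versions with player-specific constraints and randomized deviations appear in [4], [10], and their computation is PPAD-complete [3]. Ni, Maddux and Kamgarpour [17] prove existence in Markov games with common constraints under a Slater-type condition. In all these works the correlation depends on the utilities.

For uncorrelated play, Rosen's theorem [19] requires a convex set of feasible strategy profiles, which linear constraints on distributions do not provide. The closest result is due to Jordan and Kamgarpour [13]. They obtain equilibria through contractibility, assuming that a feasible profile exists and that a constraint qualification holds for each player. Theorem 1 imposes one joint condition on the correlated distributions in $\mathcal C$. It allows equality constraints, and the existence of a feasible uncorrelated profile is part of its conclusion.

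Theorem 2 has a combinatorial counterpart. Brightwell and Winkler [8] showed that the space of homomorphisms into a graph $H$ is connected for every finite source graph exactly when $H$ is dismantlable, and related this to frozen homomorphisms. See [12] for contractibility and [7] for relational structures. These works concern forbidden configurations, whereas our constraints are on expectations.

Several techniques are borrowed. Lemmas 1 and 2 follow the pattern of regularity arguments such as Robinson's [18]. Lemma 3 uses a scoring rule to make an equilibrium strict, as do Kizilkale et al. [14] and Awaya and Krishna [2]. Those papers design the game freely, whereas we must stay close to a given one. Lemma 4 is a fixed-point argument of the kind found in [11], [13]. Lemma 5 is Myerson's dual reduction [15] for a common-interest game, arranged as a homotopy.

## III. Devices, constraints and deviations

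### A. Constrained correlated equilibrium

Fix finite action sets $\mathcal A_1,\dots,\mathcal A_n$, their product $\mathcal A$, and a non-empty set $\mathcal C\subseteq\Delta(\mathcal A)$. A *game* is a tuple of utilities $u_i:\mathcal A\to\mathbb R$. For a function $v$ on $\mathcal A$ and $p\in\mathbb R^{\mathcal A}$, write $v(p)=\sum_a p(a)v(a)$. The marginals of a distribution $p$ are denoted $p_i$.

A *device* $d=(\Omega,(\mathcal P_i)_i,q)$ consists of a finite set, one partition per player and a distribution $q$ of full support. The cells of $\mathcal P_i$ are the *signals* of player $i$. As in [6, Section V-C], a strategy $\gamma_i$ assigns a mixed action to each signal. The strategy profiles form a polytope $\tilde{\mathcal S}_d$, and we set

$$p_\gamma(a)=\sum_{\omega\in\Omega}q(\omega)\prod_i\gamma_i(\omega)(a_i),\qquad \tilde{\mathcal R}_d=\{\gamma\in\tilde{\mathcal S}_d: p_\gamma\in\mathcal C\}.$$

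**Definition 1 ([6]).** A profile $\gamma\in\tilde{\mathcal R}_d$ is a *constrained correlated equilibrium with device $d$*, or simply an *equilibrium*, if $u_i(p_\gamma)\ge u_i(p_{(\gamma_i',\gamma_{-i})})$ for all $i$ and all $\gamma_i'$ with $(\gamma_i',\gamma_{-i})\in\tilde{\mathcal R}_d$. Then $p_\gamma$ is an *equilibrium distribution*.

The *trivial device* has one outcome. Its equilibria are the generalized Nash equilibria in mixed strategies. The *canonical device of $p$* draws $a\in\operatorname{supp}p$ according to $p$ and reveals $a_i$ to player $i$. In its *obedient profile*, each player plays her signal.

### B. Deviations

A *deviation* of player $i$ is a stochastic matrix $\beta_i$ on $\mathcal A_i$. It acts on $\mathbb R^{\mathcal A}$ by

$$(\beta_ip)(b_i,a_{-i})=\sum_{a_i}p(a_i,a_{-i})\,\beta_i(a_i,b_i).$$

Deviations of different players commute. For a tuple $\beta=(\beta_i)_i$, write $\beta p=\beta_1\cdots\beta_np$. Let $\beta\gamma$ be the profile in which each player applies $\beta_i$ to the action drawn by $\gamma_i$. For every device,

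$$p_{\beta\gamma}=\beta p_\gamma. \tag{1}$$

Let $E(\mathcal A)$ be the set of triples $e=(i,a_i,b_i)$ with $a_i\ne b_i$. Let $I+D_e$ be the deviation that replaces $a_i$ by $b_i$ and keeps the other actions. For $r\in\mathbb R_+^{E(\mathcal A)}$ with $|r|=\sum_er_e\le1$, put

$$Q_r=\sum_er_eD_e,\qquad T_r=\prod_i(I+Q_{r,i}),$$

where $Q_{r,i}$ collects the terms of player $i$. Each $I+Q_{r,i}$ is a deviation. The operator $I+Q_r$ is a convex combination of deviations, so it preserves $\Delta(\mathcal A)$ and does not increase the $\ell^1$ norm. In the associated operator norm $\|D_e\|\le2$, whence

$$\|T_r-I-Q_r\|\le \exp(2|r|)-1-2|r|\le4|r|^2\qquad\text{for }|r|\le\tfrac12. \tag{2}$$

Given $w:\mathcal A\to\mathbb R$, we call $p\in\Delta(\mathcal A)$ a *correlated equilibrium of $w$* if $w(D_ep)\le0$ for all $e$. This is the usual unconstrained notion for the game in which every utility is $w$. It is *strict* if $w(D_ep)<0$ for all $e=(i,a_i,b_i)$ with $p_i(a_i)>0$.

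### C. Standard tools

We use the following results.

- **Selection [9].** Let $Y$ be a metric space and let $U(y)\subseteq\mathbb R^k$ be non-empty and convex for each $y\in Y$. If every set $\{y:v\in U(y)\}$ is open, then $U$ has a continuous selection.
- **Concave games [19].** A game with compact convex Euclidean strategy sets has a Nash equilibrium if each utility is continuous and is concave in the player's own strategy.
- **Semialgebraic sets [5].** Sets defined by first-order formulas from semialgebraic sets are semialgebraic. Those with empty interior are null, and compact ones are triangulable. Dimension is additive over fibres of constant dimension. A polynomial has finitely many critical values.
- **Lefschetz's theorem.** A continuous self-map of a compact contractible polyhedron has a fixed point.

Contractible sets are understood to be non-empty.

## IV. Universal devices

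**Definition 2.** A device $d$ is *universal* for $\mathcal C$ if every game on $\mathcal A$ has an equilibrium with device $d$.

The strategies may depend on the game. The next notion describes the case in which even they need not.

**Definition 3.** A distribution $p\in\mathcal C$ is *frozen* if, for every player $i$ and deviation $\beta_i$, the condition $\beta_ip\in\mathcal C$ implies $\beta_ip=p$.

**Proposition 1.** *A distribution $p\in\mathcal C$ is an equilibrium distribution of every game if and only if it is frozen. In that case its canonical device is universal.*

**Proof of Proposition 1.** If $p$ is frozen, no feasible deviation from the obedient profile changes any utility. Conversely, suppose that $p'=\beta_ip\in\mathcal C$ differs from $p$, and take $u_i=p'-p$. For any device and any $\gamma$ with $p_\gamma=p$, applying $\beta_i$ is feasible by (1) and gains $\|p'-p\|_2^2>0$. ∎

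**Example.** Let $\mathcal A_1=\mathcal A_2=\{1,2,3\}$, with addition modulo 3, and require that the two actions match with probability at least $2/5$.

The trivial device is not universal. Take $u_1=\mathbb 1_{a_1=a_2+1}$ and $u_2=\mathbb 1_{a_1=a_2}$, and suppose that $(x,y)$ is an equilibrium. Every profitable deviation of player 2 is feasible, so $y$ is supported on the largest coordinates of $x$, and these are at least $2/5$. By cyclic symmetry there are two cases.

- If $y=(1,0,0)$, the best feasible reply is $x=(2/5,3/5,0)$. Its first coordinate is not the largest, a contradiction.
- If $y$ has support $\{1,2\}$, then $x_1=x_2\ge2/5$. When $x_1>2/5$ the constraint is slack, and player 1 gains by moving a little mass from action 1 to action 2. When $x_1=2/5$, she can move in the direction $(-y_2,\,y_1,\,y_2-y_1)$. This preserves the matching probability and gains at rate $y_1^2-y_1y_2+y_2^2>0$.

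Now put mass $2/15$ on each matching profile and $1/10$ on each other profile. The constraint binds, and every deviation other than the identity lowers the matching probability. So this distribution is an equilibrium distribution of every game. The next section shows that this behaviour is typical.

## V. Convex constraints on distributions

From now on,

$$\mathcal C=\{p\in\Delta(\mathcal A):c(p)\in K\}\neq\emptyset, \tag{3}$$

where $c:\mathcal A\to\mathbb R^m$ and $K\subseteq\mathbb R^m$ is closed and convex. Linear systems correspond to $K=\mathbb R_+^{m_1}\times\{0\}^{m_2}$, with the right-hand sides absorbed into $c$.

**Definition 4.** A distribution $p\in\mathcal C$ is *critical* if there is $\lambda\ne0$ such that $\lambda\cdot y\ge\lambda\cdot c(p)$ for all $y\in K$ and $p$ is a correlated equilibrium of $w=\lambda\cdot c$. It is *strictly critical* if $\lambda$ can be chosen so that this equilibrium is strict.

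**Proposition 2.** *A strictly critical distribution is frozen.*

**Proof of Proposition 2.** We have $\beta_ip-p=\sum_{a_i\ne b_i}\beta_i(a_i,b_i)D_{(i,a_i,b_i)}p$, and the terms with $p_i(a_i)=0$ vanish. Thus $\beta_ip\ne p$ implies $w(\beta_ip)<w(p)$. Since $w\ge w(p)$ on $\mathcal C$, the deviation is infeasible. ∎

### A. Feasible sets without critical distributions

Let $f(p)=\min_{z\in\mathcal C}\|p-z\|_1$. This function is convex and 1-Lipschitz, and it is at most 2 on $\Delta(\mathcal A)$.

The first lemma is the local-to-global step. A deviation that repairs a point near $\mathcal C$ also helps a distant point, because deviations do not increase $\ell^1$ distances.

**Lemma 1.** *Suppose that no distribution is critical. There is $M\ge1$ such that, for every $p\in\Delta(\mathcal A)\setminus\mathcal C$ and $0<s\le1/(2M)$, some $r\ge0$ satisfies*

$$|r|\le Msf(p),\qquad f(p+Q_rp)\le(1-s)f(p).$$

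**Proof of Lemma 1.** For $z\in\Delta(\mathcal A)$ and $0<\rho\le1$, consider the closed convex set

$$Z_\rho(z)=\{c(z+Q_rz)-y:\ r\ge0,\ |r|\le\rho,\ y\in K\}.$$

For $z\in\mathcal C$, the support function of $Z_1(z)$ at a unit vector $\lambda$ equals

$$\Big[\lambda\cdot c(z)-\inf_{y\in K}\lambda\cdot y\Big]+\max\Big\{0,\ \max_e\lambda\cdot c(D_ez)\Big\}.$$

Both terms are non-negative and lower semicontinuous in $(z,\lambda)$. They vanish together only if $z$ is critical. By compactness, their sum is at least some $\delta>0$ independent of $(z,\lambda)$. The support function of $Z_\rho(z)$ is obtained by multiplying the second term by $\rho$, so it is at least $\rho\delta$.

Let $\kappa=\max_a\|c(a)\|_2$ and $M=\max\{1,\kappa/\delta\}$. Given $p$ and $s$, choose $z\in\mathcal C$ nearest to $p$, and put

$$z'=(1-s)z+sp,\qquad \rho=Msf(p)\le1.$$

Every point of $Z_\rho(z)$ lies within $\kappa\|z'-z\|_1=\kappa sf(p)\le\rho\delta$ of $Z_\rho(z')$. Hence the support function of $Z_\rho(z')$ is non-negative, and $0\in Z_\rho(z')$. This gives $r$ with $|r|\le\rho$ and $(I+Q_r)z'\in\mathcal C$. Therefore

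$$f(p+Q_rp)\le\|(I+Q_r)(p-z')\|_1\le\|p-z'\|_1=(1-s)f(p).\qquad∎$$

**Lemma 2.** *Suppose that no distribution is critical. There is a continuous map $p\mapsto\beta(p)$ from $\Delta(\mathcal A)$ to tuples of deviations such that $\beta(p)p\in\mathcal C$ for all $p$, and $\beta(p)$ is the identity for $p\in\mathcal C$.*

**Proof of Lemma 2.** Put $s=1/(128M^2)$. For $p\notin\mathcal C$, let $U(p)$ be the set of $r\ge0$ such that

$$|r|<2Msf(p),\qquad f(p+Q_rp)<(1-s/2)f(p).$$

This set is convex, and it is non-empty by Lemma 1. For fixed $r$, both conditions are open in $p$. Take a continuous selection $r(p)$ and extend it by zero on $\mathcal C$. The first inequality shows that the extension is continuous and that $|r(p)|\le1/2$. By (2) and $f\le2$,

$$f(T_{r(p)}p)\le(1-s/2)f(p)+32M^2s^2f(p)=(1-s/4)f(p).$$

Define $p^0=p$ and $p^{k+1}=T_{r(p^k)}p^k$. Then $p^k=\beta^k(p)p$, where $\beta_i^k(p)$ is the composition of the first $k$ deviations of player $i$. It is continuous in $p$, and

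$$\|\beta_i^{k+1}(p)-\beta_i^k(p)\|\le2|r(p^k)|\le8Ms(1-s/4)^k.$$

So $\beta^k$ converges uniformly to a continuous map $\beta$, and $f(\beta(p)p)=0$. For $p\in\mathcal C$, every step is the identity. ∎

**Theorem 1.** *Let $\mathcal C$ be as in (3), with no critical distribution. Then:*

*(a) for every device $d$, the set $\tilde{\mathcal R}_d$ is a retract of $\tilde{\mathcal S}_d$, and hence is non-empty and contractible;*

*(b) the trivial device is universal.*

**Proof of Theorem 1.** (a) By (1) and Lemma 2, the map $\gamma\mapsto\beta(p_\gamma)\gamma$ is a retraction. A retract of a non-empty convex set is contractible.

(b) Fix a game with $|u_i|\le L$ for all $i$, and let $\Lambda>2LM$. Put $\sigma(v)=\max_{z\in\mathcal C}v(z)$. By the minimax theorem,

$$f(p)=\max_{\|v\|_\infty\le1}\,[v(p)-\sigma(v)]. \tag{4}$$

Consider an unconstrained game with one additional player. Player $i$ chooses $x_i\in\Delta(\mathcal A_i)$ and receives $u_i(p_x)-\Lambda v(p_x)$, where $p_x$ is the product distribution. The additional player chooses $v\in[-1,1]^{\mathcal A}$ and receives $v(p_x)-\sigma(v)$. This concave game has a Nash equilibrium $(x,v)$. Write $p=p_x$, so that $v$ attains the maximum in (4).

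Each $p+D_ep$ results from a unilateral change of some $x_i$. Hence $\Lambda v(D_ep)\ge u_i(D_ep)\ge-2L$, and (4) gives

$$f(p+Q_rp)\ge f(p)+v(Q_rp)\ge f(p)-2L|r|/\Lambda.$$

If $p\notin\mathcal C$, Lemma 1 would now give $\Lambda\le2LM$. So $p\in\mathcal C$ and $v(p)=\sigma(v)$.

If a unilateral change of $x_i$ leads to $p'\in\mathcal C$, then $v(p')\le v(p)$, and

$$u_i(p')-u_i(p)\le\Lambda\,[v(p')-v(p)]\le0.$$

Thus $x$ is an equilibrium with the trivial device. ∎

The hypothesis holds, for instance, if at each $p\in\mathcal C$ with $c(p)\in\partial K$ some player has a deviation with $c(\beta_ip)\in\operatorname{int}K$. Under this Slater-type condition, correlation is therefore never needed for existence.

### B. The alternative

Call $K$ *strictly convex* if each supporting hyperplane meets it in a single point. Ellipsoids are examples.

**Corollary 1.** *Let $\mathcal C=\Delta(\mathcal A)\cap K$ be non-empty, where $K\subseteq\mathbb R^{\mathcal A}$ is closed and strictly convex. Then the trivial device is universal or $\mathcal C$ contains a frozen distribution.*

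**Proof of Corollary 1.** Here $c(p)=p$. If no distribution is critical, apply Theorem 1. Otherwise let $p$ be critical with normal $\lambda$, and let $\beta_ip\in\mathcal C$. Feasibility gives $\lambda\cdot\beta_ip\ge\lambda\cdot p$, and the correlated equilibrium property gives the reverse inequality. By strict convexity, $\beta_ip=p$. ∎

For linear constraints, a critical distribution need not be frozen. We close this gap with a perturbation lemma, proved in the Appendix. Say that player $i$ *randomizes* in $p$ if $p_i$ is not a point mass.

**Lemma 3.** *Let $p$ be a correlated equilibrium of $w$ in which at least two players randomize. There are pairs $(p',w')$ arbitrarily close to $(p,w)$ such that $p'$ is a strict correlated equilibrium of $w'$.*

**Theorem 2.** *Let $K\subseteq\mathbb R^m$ be closed, convex and semialgebraic. For every $c$ outside a Lebesgue-null subset of $(\mathbb R^m)^{\mathcal A}$, if $\mathcal C$ is non-empty, exactly one of the following holds.*

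*(A) The trivial device is universal, and $\tilde{\mathcal R}_d$ is contractible for every device $d$.*

*(B) Some distribution is strictly critical, hence an equilibrium distribution of every game, and $\tilde{\mathcal R}_d$ is empty or disconnected for some device $d$.*

*In both cases there is a universal device that sends at most $|\mathcal A_i|$ signals to each player $i$.*

**Proof of Theorem 2.** Let $N_1$ be the set of $c$ that have a critical distribution in which at most one player randomizes. Let $N_2$ be the set of $c$ that have a critical distribution but no strictly critical one. Both sets are semialgebraic.

First, $N_1$ is null. Suppose that a critical $p$ is supported on $\mathcal A_i\times\{a_{-i}\}$, and let $P_c$ be the convex hull of the points $c(b_i,a_{-i})$, $b_i\in\mathcal A_i$. Then $c(p)\in P_c\cap K$, and

$$\lambda\cdot y'\le\lambda\cdot c(p)\le\lambda\cdot y\qquad(y'\in P_c,\ y\in K).$$

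So $0$ lies on the boundary of the convex set $P_c-K$. Adding a constant vector to $c$ translates this set, and the boundary of a convex set is null. There are finitely many pairs $(i,a_{-i})$, so Fubini's theorem proves the claim.

Second, $N_2$ is null. Otherwise it contains a non-empty open set, in which we choose $c\notin N_1$. Let $p$ be critical for $c$, with normal $\lambda$, and put $w=\lambda\cdot c$. At least two players randomize in $p$. Take $(p',w')$ from Lemma 3 and define

$$c'(a)=c(a)+\big(w'(a)-w(a)\big)\frac{\lambda}{\|\lambda\|_2^2}+y_0,$$

where the constant $y_0$ is chosen so that $c'(p')=c(p)$. The function $\lambda\cdot c'$ differs from $w'$ by a constant, so $p'$ is strictly critical for $c'$. But $c'\to c$ as $(p',w')\to(p,w)$, which contradicts the choice of $c$ in the interior of $N_2$.

Now let $c\notin N_1\cup N_2$. If no distribution is critical, Theorem 1 gives (A). Otherwise some $p$ is strictly critical, and it is not a point mass. By Propositions 1 and 2, it is an equilibrium distribution of every game, and its canonical device $d$ is universal.

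The profiles of $d$ near the obedient one induce the distributions $T_rp$, where $r_e$ is the probability of playing $b_i$ on signal $a_i$ and only triples with $p_i(a_i)>0$ occur. For small $r\ne0$, strictness gives

$$w(T_rp)=w(p)+\sum_er_ew(D_ep)+O(|r|^2)<w(p).$$

So the obedient profile is isolated in $\tilde{\mathcal R}_d$. If no product distribution is feasible, the trivial device has no feasible profile. If one is feasible, playing it regardless of the signals gives a second point of $\tilde{\mathcal R}_d$, which is therefore disconnected. This proves (B).

The topological statements make (A) and (B) exclusive. ∎

In particular, under the hypotheses of Theorem 2, if $\tilde{\mathcal R}_d$ is non-empty and connected for all devices, then it is contractible for all devices. Moreover, a constraint that rules out independent play supplies an equilibrium distribution common to all games.

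### C. A single inequality with arbitrary coefficients

Constraints met in applications often have ties, and their coefficients may lie in the null set of Theorem 2. For one inequality we can dispense with genericity of the coefficients. Fix $w:\mathcal A\to\mathbb R$ and let

$$\mathcal C_t=\{p\in\Delta(\mathcal A):w(p)\ge t\}.$$

Call $t$ a *stationary value* of a device $d$ if $t=w(p_\gamma)$ for a profile $\gamma\in\tilde{\mathcal S}_d$ from which no player can unilaterally increase $w$. Such a profile is a critical point of the polynomial $\gamma\mapsto w(p_\gamma)$ on the affine hull of the smallest face containing it. Hence each device has finitely many stationary values.

**Lemma 4.** *Let $\mathcal C=\mathcal C_t$. If $t$ is not a stationary value of $d$ and $\tilde{\mathcal R}_d$ has a contractible connected component $Y$, then $d$ is universal.*

**Proof of Lemma 4.** Suppose that some game has no equilibrium in $Y$. Write $\varphi(\gamma)=w(p_\gamma)$. For $\gamma\in Y$ and $\gamma'\in\tilde{\mathcal S}_d$, put

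$$g(\gamma,\gamma')=\sum_i\big[u_i(p_{(\gamma_i',\gamma_{-i})})-u_i(p_\gamma)\big],\qquad h(\gamma,\gamma')=\varphi(\gamma)+\sum_i\big[\varphi(\gamma_i',\gamma_{-i})-\varphi(\gamma)\big].$$

Both functions are affine in $\gamma'$. A profitable feasible deviation gives a $\gamma'$ with $g>0$ and $h\ge t$. There is also a $\gamma''$ with $h(\gamma,\gamma'')>t$: take $\gamma''=\gamma$ if $\varphi(\gamma)>t$, and otherwise use that $t$ is not stationary. A suitable mixture of the two satisfies $g>0$ and $h>t$.

The selection theorem gives a continuous $\psi:Y\to\tilde{\mathcal S}_d$ with $g(\gamma,\psi(\gamma))>0$ and $h(\gamma,\psi(\gamma))>t$. By compactness, $h(\gamma,\psi(\gamma))\ge t+\eta$ for some $\eta>0$. Since $\varphi$ is multi-affine, we have, uniformly on $Y$,

$$\varphi\big((1-\varepsilon)\gamma+\varepsilon\psi(\gamma)\big)=(1-\varepsilon)\varphi(\gamma)+\varepsilon h(\gamma,\psi(\gamma))+O(\varepsilon^2).$$

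This is at least $t$ for all $\varepsilon$ in some interval $[0,\varepsilon_0]$ with $\varepsilon_0>0$. Hence $\gamma\mapsto(1-\varepsilon_0)\gamma+\varepsilon_0\psi(\gamma)$ maps $Y$ into itself. As $Y$ is compact, semialgebraic and contractible, this map has a fixed point. There $\psi(\gamma)=\gamma$, which contradicts $g(\gamma,\psi(\gamma))>0$. ∎

**Lemma 5.** *There are non-empty sets $\mathcal B_i\subseteq\mathcal A_i$, with product $\mathcal B$, that have the following properties.*

*(i) There is a continuous path $(\beta^s)_{s\in[0,1]}$ of tuples of deviations, starting at the identity, with $w(\beta^sp)\ge w(p)$ for all $s$ and all $p\in\Delta(\mathcal A)$. Each $\beta_i^1$ sends every action to a distribution on $\mathcal B_i$ and fixes every action of $\mathcal B_i$.*

*(ii) Some $\bar p\in\Delta(\mathcal B)$ satisfies $w(D_e\bar p)<0$ for all $e\in E(\mathcal B)$.*

**Proof of Lemma 5.** Property (i) holds for $\mathcal B=\mathcal A$. Choose a minimal $\mathcal B$ satisfying (i), and suppose that (ii) fails. By the minimax theorem, there is a non-zero $r\in\mathbb R_+^{E(\mathcal B)}$ such that

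$$w(Q_rp)\ge0\qquad\text{for all }p\in\Delta(\mathcal B). \tag{5}$$

Let the players run independent continuous-time Markov chains on the sets $\mathcal B_i$, with jump rates $r$. Their joint law evolves by $\exp(sQ_r)=\prod_i\exp(sQ_{r,i})$, and by (5) the expectation of $w$ does not decrease. As $s\to\infty$, each transition matrix converges to one supported on the recurrent classes of its chain.

A product of recurrent classes is closed and irreducible for the joint chain. By (5), every successor of a maximizer of $w$ on such a product is again a maximizer. So $w$ is constant on it.

Choose one representative in each recurrent class. Extend the path in (i) in two stages. First run the chains from time $0$ to time $\infty$. Then let each player replace her action by the representative of its class, with a probability that grows from 0 to 1. The second stage leaves $w$ unchanged.

The final deviations map into the representatives and fix them, so the sets of representatives satisfy (i). Since $r\ne0$, some action is transient or lies in a class with at least two elements. This contradicts the minimality of $\mathcal B$. ∎

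**Theorem 3.** *For every $w:\mathcal A\to\mathbb R$ and all but finitely many $t\le\max_aw(a)$, the set $\mathcal C_t$ has a universal device that sends at most $|\mathcal A_i|$ signals to each player $i$.*

**Proof of Theorem 3.** Take $\mathcal B$ and $\bar p$ from Lemma 5. For a device $d$, let $\tilde{\mathcal R}_d^{\mathcal B}$ be the set of feasible profiles that use only actions of the sets $\mathcal B_i$. By (i) and (1), the map $\gamma\mapsto\beta^1\gamma$ retracts $\tilde{\mathcal R}_d$ onto $\tilde{\mathcal R}_d^{\mathcal B}$ and is homotopic to the identity within $\tilde{\mathcal R}_d$. The two sets are thus homotopy equivalent. By Lemma 4, it suffices to find $d$ such that $t$ is not stationary and $\tilde{\mathcal R}_d^{\mathcal B}$ has a contractible component.

Let $t_0$ be the least value of $w$ over the correlated equilibria of its restriction to $\mathcal B$. Let $t_1=\max_{\mathcal B}w$, which equals $\max_{\mathcal A}w$ by (i). We discard the two thresholds $t_0$ and $t_1$.

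**Case 1: $t<t_0$.** A critical distribution of the problem restricted to $\mathcal B$ would be a correlated equilibrium of value $t$, so there is none. By Theorem 1, $\tilde{\mathcal R}_d^{\mathcal B}$ is contractible for the trivial device. Only its finitely many stationary values must be excluded.

**Case 2: $t_0<t<t_1$.** Mix $\bar p$, with positive weight, with a correlated equilibrium on $\mathcal B$ of value $t_0$ or with a maximizer of $w$ on $\mathcal B$. This gives a continuous piecewise affine family $p^\tau\in\Delta(\mathcal B)$, $\tau\in(t_0,t_1)$, with

$$w(p^\tau)=\tau,\qquad w(D_ep^\tau)<0\quad\text{for all }e\in E(\mathcal B).$$

Let $d_\tau$ be the canonical device of $p^\tau$. By the strict inequalities, its signal sets are the $\mathcal B_i$.

The set $\Gamma$ of pairs $(\tau,t)$ such that $t$ is stationary for $d_\tau$ is semialgebraic. Its fibre over each $\tau$ is finite, so $\dim\Gamma\le1$. Hence only finitely many $t$ are stationary for infinitely many $\tau$. Fix any other $t\in(t_0,t_1)$.

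Near the obedient profile of $d_\tau$, the profiles with actions in $\mathcal B$ are parametrized by $r\in\mathbb R_+^{E(\mathcal B)}$ and have value $\varphi_\tau(r)=w(T_rp^\tau)$. The partial derivatives at $r=0$ are $w(D_ep^\tau)<0$. So there are $\eta>0$ and $\rho\in(0,1)$ such that all partial derivatives are at most $-\eta$ whenever $|r|\le\rho$ and $\tau$ is close enough to $t$.

Choose such a $\tau$ with $0<\tau-t<\eta\rho$ and $(\tau,t)\notin\Gamma$. The set

$$\{r\ge0:\ |r|\le\rho,\ \varphi_\tau(r)\ge t\}$$

contains $0$, is star-shaped about $0$, and does not meet $\{|r|=\rho\}$. It is therefore a contractible component of $\tilde{\mathcal R}_{d_\tau}^{\mathcal B}$. ∎

### D. A feasible set with no universal device

The exceptions in Theorems 2 and 3 cannot be removed. Suppose that two users choose among three channels, that the first may also stay idle (action 0), and that collisions are forbidden.

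**Theorem 4.** *Let $\mathcal A_1=\{0,1,2,3\}$, $\mathcal A_2=\{1,2,3\}$ and*

$$\mathcal C=\{p\in\Delta(\mathcal A):p(1,1)+p(2,2)+p(3,3)\le0\}.$$

*No finite device is universal for $\mathcal C$.*

**Proof of Theorem 4.** Fix a device, let $q_{\min}$ be the least probability of an outcome, and take $H>2/q_{\min}$. Consider the following game, whose last three rows form Shapley's cyclic game [20]. Crosses mark the forbidden profiles, where the utilities are irrelevant.

| | 1 | 2 | 3 |
|---|---|---|---|
| **0** | $(H,1)$ | $(-1,0)$ | $(-1,2)$ |
| **1** | × | $(0,1)$ | $(1,0)$ |
| **2** | $(1,0)$ | × | $(0,1)$ |
| **3** | $(0,1)$ | $(1,0)$ | × |

Suppose that there is an equilibrium. At a signal of one player, call an action of the opponent *possible* if it has positive conditional probability. Action $k\ge1$ can feasibly be played at that signal exactly when the opponent's action $k$ is not possible. Row 0 can always be played. Every action used at a signal must be optimal among those that can be played there.

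We first show that column 1 is never used. Suppose that it is used at a signal $P$ of player 2, so that row 1 is not possible there. Column 3 is strictly better than column 1 against rows 0 and 2. Hence row 3 must be possible, and column 3 is not used at $P$. If column 2 were used at $P$, only rows 0 and 3 would be possible, and column 1 is strictly better against both. So column 1 is played with probability one at $P$.

Choose $\omega\in P$ at which row 3 is used. At the signal of player 1 containing $\omega$, column 1 has conditional probability at least $q_{\min}$. Row 0 then yields at least $Hq_{\min}-1>1$, while row 3 yields at most 1. This is a contradiction.

Since column 1 is never used, row 1 can always be played. It is strictly better than row 0. It is also strictly better than row 2, which can be played only against column 3. So only rows 1 and 3 are used.

Column 2 can then always be played. It is strictly better than column 3, which can be played only against row 1. So only column 2 is used, and therefore only row 3. Player 2 now gains by switching to column 1, a contradiction. ∎

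Each of these games has an equilibrium with some device. Put mass $\varepsilon$ on each of $(2,1)$ and $(3,1)$, and spread the rest evenly over the other four allowed profiles of rows 1 to 3. Row 0 is then the only feasible alternative to obedience, and it is unprofitable for small $\varepsilon>0$. The obstruction is that the device must depend on $H$.

By contrast, if collisions are tolerated with any positive probability, the trivial device is universal. Indeed, let $w$ be minus the indicator of a collision. Because row 0 avoids all collisions, every correlated equilibrium of $w$ has value 0. Theorem 1 therefore applies at every threshold $t<0$.

## VI. Numerical examples

We take $w$ to be the social welfare of each of two games studied in [6]. The constraint $w(p)\ge t$ is then kept fixed while the utilities vary.

In the game of Chicken, $w$ takes the values $16,13,13,0$ on $(P,P),(P,A),(A,P),(A,A)$. Action $P$ is strictly dominant for $w$, so the only correlated equilibrium of $w$ has value 16. By Theorem 1, the trivial device is universal for every $t<16$. This includes the levels 12, 14 and 15 used in [6]. At these levels no distribution is frozen, since switching from $A$ to $P$ is always feasible and the constraint is slack at $(P,P)$.

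In the intersection game, $w$ takes the values $0,1,1,-2$ on (Wait, Wait), (Wait, Go), (Go, Wait), (Go, Go). Waiting with probability $3/4$ gives welfare $1/4$ against either action. So every correlated equilibrium of $w$ has value at least $1/4$, and the trivial device is universal for $t<1/4$. For $1/4<t\le1$, let

$$p=\theta\left(0,\tfrac12,\tfrac12,0\right)+(1-\theta)\left(\tfrac9{16},\tfrac3{16},\tfrac3{16},\tfrac1{16}\right),\qquad\theta=\frac{4t-1}3.$$

Then $w(p)=t$. Replacing Wait by Go changes the welfare by $-3\theta/2$, and replacing Go by Wait changes it by $-\theta/2$. Thus $p$ is strictly critical, and obeying this noisy traffic light is an equilibrium whatever the drivers' utilities.

## VII. Conclusion

For strictly convex constraints and for almost all feasible linear constraints, the device can be fixed without knowing the utilities. Either no signal is needed for existence, or one distribution is an equilibrium distribution of every game. For one arbitrary linear inequality, a universal device exists at all but finitely many feasible thresholds, and an exceptional threshold may admit none. These results concern existence and give no guarantee on the utilities obtained.

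Two questions remain open. We do not know whether Theorem 3 extends to several inequalities with arbitrary coefficients and almost every feasible right-hand side. Also, the feasible set of Theorem 4 has empty interior, and we do not know whether every full-dimensional compact convex feasible set has a universal device.

## References

[1] R. J. Aumann. Subjectivity and correlation in randomized strategies. *J. Math. Econ.*, 1, 1974.

[2] Y. Awaya and V. Krishna. Correlated equilibrium: anything goes. arXiv:2612.26748, 2026.

[3] M. Bernasconi, M. Castiglioni, A. Celli and G. Farina. The complexity of correlated equilibria in generalized games. arXiv:2506.01899, 2025.

[4] M. Bernasconi, M. Castiglioni, A. Marchesi, F. Trovò and N. Gatti. Constrained Phi-equilibria. arXiv:2301.13600, 2023.

[5] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[6] O. Boufous, R. El-Azouzi, M. Touati, E. Altman and M. Bouhtou. Constrained correlated equilibria. arXiv:2309.05218, 2023.

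[7] R. Briceño, A. Bulatov, V. Dalmau and B. Larose. Dismantlability, connectedness, and mixing in relational structures. arXiv:1901.04398, 2019.

[8] G. R. Brightwell and P. Winkler. Gibbs measures and dismantlable graphs. *J. Combin. Theory Ser. B*, 78, 2000.

[9] F. E. Browder. The fixed point theory of multi-valued mappings in topological vector spaces. *Math. Ann.*, 177, 1968.

[10] Z. Chen, S. Ma and Y. Zhou. Finding correlated equilibrium of constrained Markov game: a primal-dual approach. *NeurIPS*, 2022.

[11] F. H. Clarke, Yu. S. Ledyaev and R. J. Stern. Fixed points and equilibria in nonconvex sets. *Nonlinear Anal.*, 25, 1995.

[12] A. Dochtermann. Hom complexes and homotopy theory in the category of graphs. *European J. Combin.*, 30, 2009.

[13] P. Jordan and M. Kamgarpour. Nash equilibria in games with playerwise concave coupling constraints: existence and computation. arXiv:2509.14032, 2025.

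[14] C. Kizilkale, A. Rodriguez and R. Vohra. Which probability measures are strict correlated equilibria? *Games Econ. Behav.*, 159, 2026.

[15] R. B. Myerson. Dual reduction and elementary games. *Games Econ. Behav.*, 21, 1997.

[16] J. Nash. Non-cooperative games. *Ann. of Math.*, 54, 1951.

[17] T. Ni, A. Maddux and M. Kamgarpour. On characterization and existence of constrained correlated equilibria in Markov games. Preprint, 2025.

[18] S. M. Robinson. Stability theory for systems of inequalities, part II: differentiable nonlinear systems. *SIAM J. Numer. Anal.*, 13, 1976.

[19] J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica*, 33, 1965.

[20] L. S. Shapley. Some topics in two-person games. In *Advances in Game Theory*. Princeton University Press, 1964.

## Appendix

**Proof of Lemma 3.** Let $S_i=\operatorname{supp}p_i$, $S=\prod_iS_i$ and $x=\bigotimes_ip_i$. Since two players randomize, $|S_{-i}|\ge2$ for every $i$. For $a_i\in S_i$, put $\mu_{a_i}=p(\cdot\mid a_i)$.

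The distribution $p^\varepsilon=(1-\varepsilon)p+\varepsilon x$ has support $S$ and the same marginals as $p$. Its conditionals are $\mu^\varepsilon_{a_i}=(1-\varepsilon)\mu_{a_i}+\varepsilon x_{-i}$.

*Step 1.* We construct $w^\varepsilon\to w$ such that, for small $\varepsilon>0$, all $i$, all $a_i\in S_i$ and all $b_i\ne a_i$,

$$w^\varepsilon(b_i,\cdot)-w^\varepsilon(a_i,\cdot)\ \text{ is not identically zero on }S_{-i}\text{ and has }\mu^\varepsilon_{a_i}\text{-mean }g^\varepsilon\le0. \tag{6}$$

Choose $v\in\mathbb R^S$ such that $v(b_i,\cdot)-v(a_i,\cdot)$ is non-constant on $S_{-i}$ for all $i$ and all distinct $a_i,b_i\in S_i$. This only requires avoiding finitely many proper subspaces. The function $w+\varepsilon v$ has the same property for all small $\varepsilon>0$. Define

$$h_i(a_i)=\mathbb E_{\mu_{a_i}}[w(a_i,\cdot)]-\mathbb E_{\mu^\varepsilon_{a_i}}[(w+\varepsilon v)(a_i,\cdot)],\qquad \ell=\log(p^\varepsilon/x)\ \text{ on }S.$$

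Then $h_i=O(\varepsilon)$, $\ell=O(\log(1/\varepsilon))$ and $\ell(a_i,\cdot)=\log(\mu^\varepsilon_{a_i}/x_{-i})$. Set

$$w^\varepsilon(a)=\begin{cases}w(a)+\varepsilon v(a)+\sum_jh_j(a_j)+\sqrt\varepsilon\,\ell(a),&a\in S,\\[2pt] w(a)-\varepsilon^{1/4},&a\notin S.\end{cases}$$

Let $g=\mathbb E_{\mu_{a_i}}[w(b_i,\cdot)-w(a_i,\cdot)]$, which is at most 0. There are three cases.

- If $b_i\notin S_i$, then $g^\varepsilon=g-\varepsilon^{1/4}+O(\sqrt\varepsilon\log(1/\varepsilon))<0$.
- If $b_i\in S_i$ and $\mu_{b_i}\ne\mu_{a_i}$, then $g^\varepsilon=g+O(\varepsilon)-\sqrt\varepsilon\,\mathrm{KL}(\mu^\varepsilon_{a_i}\,\|\,\mu^\varepsilon_{b_i})$. By Pinsker's inequality, the divergence is at least $\frac12(1-\varepsilon)^2\|\mu_{a_i}-\mu_{b_i}\|_1^2$. So $g^\varepsilon<0$.
- If $b_i\in S_i$ and $\mu_{b_i}=\mu_{a_i}$, the terms in $\ell$ cancel, and the definition of $h_i$ gives $g^\varepsilon=g\le0$. The difference in (6) equals the corresponding difference for $w+\varepsilon v$ plus a constant, so it is non-constant.

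This proves (6).

*Step 2.* Fix such an $\varepsilon$. For small $\eta>0$, the function $F=1+\eta w^\varepsilon$ is positive. Let $p'$ be the distribution proportional to $p^\varepsilon F$, and let $w'=\eta^{-1}\log F$. Then $(p',w')\to(p^\varepsilon,w^\varepsilon)$ as $\eta\to0$.

Let $a_i\in S_i$ and $b_i\ne a_i$. By (6) and the inequality $\log y<y-1$ for $y\ne1$,

$$\sum_{a_{-i}}p^\varepsilon(a)F(a)\log\frac{F(b_i,a_{-i})}{F(a)}<\sum_{a_{-i}}p^\varepsilon(a)\big[F(b_i,a_{-i})-F(a)\big]=\eta\,p_i(a_i)\,g^\varepsilon\le0.$$

The left-hand side is a positive multiple of $w'(D_{(i,a_i,b_i)}p')$. Hence $p'$ is a strict correlated equilibrium of $w'$. Taking first $\varepsilon$ and then $\eta$ small brings $(p',w')$ arbitrarily close to $(p,w)$. ∎
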